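# Sharp Asymptotic Gain Margin for Local Stability of a Delay-Compensated Screw Extruder Under Small Sinusoidal Speed Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagne, Bekiaris-Liberis and Krstic stabilize a screw extruder with an arbitrarily steep Bang-Bang law and a predictor that knows the sinusoidal fluctuation of the transport speed. They leave open the robustness of the predictor that ignores this fluctuation. We determine its margin for local stability as the relative amplitude $\epsilon$ tends to zero, for frequencies in a compact positive range. Write the normalized gain as $\kappa/\epsilon$, and let $\nu$ be the number of fluctuation cycles per transit time. Near a rational $\nu$ with denominator $q$, instability first appears at an explicit constant $\kappa_q$. For all but a vanishing proportion of the pairs $(\epsilon,\nu)$, the loop is stable if $\kappa<\kappa_\infty$ and unstable if $\kappa>\kappa_\infty$, where $\kappa_\infty$ is determined by a Bessel series. When the predictor reuses its stored values, these constants do not depend on the extruder and range from $\kappa_1\approx1.48$ to $\kappa_\infty\approx4.03$. The limiting margin is then discontinuous at every rational frequency.

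## I. Introduction

Screw extrusion lets a 3D printer work directly from plastic pellets. The nozzle flow is set by the length of the fully filled part of the barrel, and the feed reaches that part after a transit time that depends on this length. Changes of viscosity also make the transport speed oscillate. In [1], the process is modeled by a nonlinear system with a time- and state-dependent input delay. Under a feasibility condition on the fluctuation, predictor feedback achieves Global Asymptotic Stability (GAS), however steep the nominal Bang-Bang law is. That predictor needs the amplitude, frequency and phase of the fluctuation. The compensator that ignores the fluctuation is only simulated in [1], where its robustness is left as an open question.

Constant-delay predictors are known to tolerate delay perturbations of small size and rate [2]. A small-gain condition with no restriction on the rate is given in [3], and controllers that use the current delay are treated in [4]. These conditions are only sufficient. A constant mismatch can be analyzed exactly through a characteristic equation [3], [5]. The concluding remarks of [3] ask for more accurate tolerances that reflect how the perturbation varies.

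In this paper we find how much of the unlimited gain of [1] survives when a small sinusoidal fluctuation is ignored. For the plant and compensator of [1], we prove matching conditions for Local Exponential Stability (LES) and for instability in the limit of small amplitude. The margin is inversely proportional to the amplitude, and its constant depends on the arithmetic of the frequency. To our knowledge, no sharp frequency-dependent margin was previously available for predictor feedback with a periodically varying delay.

The high-frequency scaling used below is familiar from autonomous equations with large delay [6]. The importance of the circle map generated by a periodic delay was shown in [7]. These ideas suggest the threshold, but a growing wave packet could be merely transient. We obtain unstable Floquet multipliers from a lower bound on a trace, an idea borrowed from scattering theory [8]. Typical frequencies require traces over about $\epsilon^{-1/2}$ transit times. We control these through a holomorphic approximation and an estimate of Cartan type [9].

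Section II describes the closed loop. Section III gives the margin near a prescribed frequency, and Section IV the margin at typical frequencies. Section V applies the results to the extruder of [1]. The lemmas are proved in the Appendix.

## II. The Extruder Model and the State-Dependent Delay Compensator

### A. Plant and controller

The length $x\in(0,L)$ of the fully filled zone and the inlet filling ratio $U\in[0,1)$ satisfy [1]
$$\dot x(t)=c(t)\,\frac{U(t-D)-v_0(x(t))}{1-U(t-D)},\qquad D=\frac{L-x(t)}{c(t)},\tag{1}$$
where $c(t)=\theta_1(1+\epsilon\cos\omega t)$, $v_0(x)=\theta_2x/(1+\theta_2x)$ and $\theta_1,\theta_2>0$. We take $0<\epsilon\le1/4$ and fix a setpoint $x^*\in(0,L)$.

The nominal law $v$ is any function with a Lipschitz derivative near $x^*$ such that $v(x^*)=v_0(x^*)$ and $v'(x^*)=-S<0$. This includes the piecewise exponential law of [1]. After its integrand is simplified, the compensator of [1, Sec. VII-C] reads
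$$U(t)=v(\hat P(t)),\qquad \hat P(t)=x(t)+\theta_1\int_{t-(L-x(t))/\theta_1}^{t}\frac{U(s)-v_0(\Pi(s))}{1-v_0(\Pi(s))}\,ds.\tag{2}$$
It has two realizations, which differ under model mismatch. We treat both.

- The *stored* predictor uses its own past values, $\Pi=\hat P$. This is the formula as printed in [1].
- The *recomputed* predictor obtains $\Pi$ anew at each $t$, by solving the integral equation in (2) with a variable upper limit.

### B. Normalization and linearization

From now on, time is measured in units of the transit time $D^*=(L-x^*)/\theta_1$. Define
$$\nu=\frac{\omega D^*}{2\pi},\quad a=\frac{\theta_2(L-x^*)}{1+\theta_2x^*},\quad k=(L-x^*)(1+\theta_2x^*)S,\quad K=a+k.\tag{3}$$
The gain $K$ is the decay rate of the linearized nominal delay-free loop. Put
$$T=1/\nu,\qquad g(t)=1+\epsilon\cos2\pi\nu t,\qquad w(t)=\frac{\cos 2\pi\nu t}{g(t)}.$$
Let $\mu=1$ for the stored predictor and $\mu=e^{-a}$ for the recomputed one. We use the operators
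$$E_0f(t)=f(t-1),\quad E_1f(t)=f(t-1+\epsilon w(t)),\quad N_bf(t)=\int_0^1e^{-bs}f(t-s)\,ds.$$
In the variables $\tilde x=x-x^*$ and $p=\hat P-x^*$, the linearization of (1), (2) is
$$\dot{\tilde x}=-g\,(a\tilde x+kE_1p),\qquad \mu\tilde x=\begin{cases}p+KN_0p&\text{(stored)},\\ p+kN_ap&\text{(recomputed)}.\end{cases}\tag{4}$$
A *Floquet exponent* is a number $\lambda$ for which (4) has a nonzero solution on $\mathbb R$ with $p(t+T)=e^{\lambda T}p(t)$.

Near the setpoint, (2) determines $x(t)$ from the history $p_t$ of $p$ on $[t-3,t]$. We take $p_t$ as the state, with Lipschitz initial histories. We write $\|p_t\|$ for the supremum norm and $\|p_t\|_{\rm Lip}$ for the Lipschitz norm.

The loop is *LES* if, for some $M,\sigma>0$ and all small initial data,
$$\|p_t\|_{\rm Lip}\le Me^{-\sigma(t-t_0)}\|p_{t_0}\|_{\rm Lip}.$$
Then $x$ and $U$ also converge exponentially. The loop is *unstable* if initial data that are arbitrarily small in this norm drive $|p|$, and hence $|U-v(x^*)|$, to a fixed positive size.

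## III. The Gain Margin Near a Prescribed Frequency

### A. Threshold constants

Let $\langle\cdot\rangle$ denote the mean over the phase $\varphi\in[0,2\pi]$, and let $J_0$ be the Bessel function. For integers $q\ge1$ and real $\xi\ne0$, define
$$M_q(\xi)=\mu\max_\varphi\prod_{j=0}^{q-1}\Big|2\sin\Big(\frac\xi2\cos\Big(\varphi+\frac{2\pi j}q\Big)\Big)\Big|^{1/q},\tag{5}$$
$$M_\infty(\xi)=\mu\exp\Big\langle\log\Big|2\sin\Big(\frac\xi2\cos\varphi\Big)\Big|\Big\rangle=\mu\exp\Big(-\sum_{j\ge1}\frac{J_0(j\xi)}j\Big).\tag{6}$$
Both are set to zero at $\xi=0$. For $1\le q\le\infty$, with $\inf\emptyset=\infty$, let
$$\kappa_q=\inf\Big\{\frac{\xi}{\sqrt{M_q(\xi)^2-1}}:\ \xi>0,\ M_q(\xi)>1\Big\}.\tag{7}$$

These constants arise from the following kernels. Given $\kappa>0$ and a frequency $\nu_0$, put
$$\rho(y)=\kappa e^{-\kappa y}\mathbf 1_{y>0},\qquad h(\varphi,y)=\mu[\rho(y)-\rho(y+\cos\varphi)].$$
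Let $H_n(\varphi,\cdot)$ be the convolution of the functions $h(\varphi-2\pi\nu_0j,\cdot)$ for $0\le j<n$, and let $\mathcal H_n=\langle H_n\rangle$. With $\hat f(\xi)=\int e^{-i\xi y}f(y)\,dy$, we have
$$\hat\rho(\xi)=\frac\kappa{\kappa+i\xi},\qquad \hat H_n(\varphi,\xi)=(\mu\hat\rho(\xi))^n\prod_{j=0}^{n-1}\Big(1-e^{i\xi\cos(\varphi-2\pi\nu_0j)}\Big).\tag{8}$$
Informally, $\hat H_n$ is the amplification of a ripple of frequency $\xi/\epsilon$ after $n$ passages through the barrel, when $K=\kappa/\epsilon$.

### B. Stability analysis

**Theorem 1.** *Consider (1), (2) with either realization. Let $\nu_0>0$, and let $q$ be its denominator in lowest terms, with $q=\infty$ if $\nu_0$ is irrational.*

1. *If $0<\kappa<\kappa_q$, there is $\eta>0$ such that the loop is LES whenever $\epsilon<\eta$, $|\nu-\nu_0|<\eta$ and $a<K\le\kappa/\epsilon$.*
2. *If $\kappa>\kappa_q$, there are pairs $(\epsilon,\nu)$ arbitrarily close to $(0,\nu_0)$ for which the loop with $K=\kappa/\epsilon$ is unstable. If $\nu_0$ is rational, there are $\delta_0\in\mathbb R$ and $\eta>0$ such that this holds throughout the tongue*
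$$\nu=\frac{\nu_0}{1+\epsilon\delta},\qquad 0<\epsilon<\eta,\quad|\delta-\delta_0|<\eta.\tag{9}$$

**Proof:** Part 1 follows from Lemmas 1 and 3.

For part 2, first let $\nu_0$ be rational. Let $C_0$ be the constant of Lemma 4 for a compact neighborhood of $\nu_0$. By Lemma 6(a), there are a multiple $n\ge2$ of $q$ and a real $\delta_0$ with $|\mathcal H_n(n\delta_0)|>C_0n+1$. Apply Lemma 5 with $m=n\nu_0$. By continuity, $|F|>C_0n+1$ near $(0,\delta_0)$. Hence $|Z_m|>C_0$ on a set of the form (9), and Lemmas 4 and 1 give instability.

If $\nu_0$ is irrational, then $\kappa$ exceeds every $\kappa_q$ by Lemma 2. The rational case therefore applies at rationals arbitrarily close to $\nu_0$. ∎

Thus the limiting margin at $\nu_0$ is $\kappa_q$. When $\kappa_\infty$ is finite, as it always is for the stored predictor, Lemma 2 gives $\kappa_q<\kappa_\infty$ for finite $q$, and $\kappa_q\to\kappa_\infty$. The margin is then continuous at every irrational frequency and discontinuous at every rational one.

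## IV. The Gain Margin at Typical Frequencies

Each tongue (9) has width of order $\epsilon$. Theorem 1 therefore leaves room for much larger gains to be safe at most frequencies. The next result excludes this.

**Theorem 2.** *Consider (1), (2) with either realization and $K=\kappa/\epsilon$, where $\kappa>0$ is fixed. Let $\mathcal I\subset(0,\infty)$ be a compact interval. As $\epsilon_0\to0$, for all $(\epsilon,\nu)\in(0,\epsilon_0)\times\mathcal I$ outside a set of area $o(\epsilon_0)$, the loop is LES if $\kappa<\kappa_\infty$ and unstable if $\kappa>\kappa_\infty$.*

**Proof:** For $\kappa<\kappa_\infty$, apply Theorem 1 at the irrational points of $\mathcal I$ and use dominated convergence.

Let $\kappa>\kappa_\infty$. Take $\delta_*$ from Lemma 6(b), and a compact neighborhood $\mathcal I'\subset(0,\infty)$ of $\mathcal I$. Fix small numbers $\eta>0$ and $0<\tau<\min\mathcal I$, and put
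$$q_0=\lceil(\tau^3\eta\epsilon_0)^{-1/2}\rceil.$$
Below, $C$ is independent of $\tau,\eta,\epsilon_0$, and $\epsilon_0$ is small in terms of $\tau$ and $\eta$. To each reduced fraction $j/q\in\mathcal I'$ with $\tau q_0\le q\le q_0$, attach the sector
$$\Big\{\Big(\epsilon,\frac{j/q}{1+\epsilon\delta}\Big):\ 0<\epsilon<\epsilon_0,\ |\delta-\delta_q|\le2\eta\Big\},$$
where $\delta_q$ is given by Lemma 6(b).

*The sectors cover most pairs.* Fix $\epsilon\in[\tau\epsilon_0,\epsilon_0)$. For each $\nu\in\mathcal I$, Dirichlet's approximation theorem gives a reduced fraction $j/q\in\mathcal I'$ with $q\le q_0$ and
$$|\nu(1+\epsilon\delta_*)-j/q|\le\frac1{qq_0}.$$
The frequencies for which $q<\tau q_0$ have measure at most $\sum_{q<\tau q_0}Cq/(qq_0)\le C\tau$. For any other frequency, define $\delta$ by $\nu(1+\epsilon\delta)=j/q$. Then
$$|\delta-\delta_*|\le(\tau q_0^2\epsilon\nu)^{-1}\le\eta,$$
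so $(\epsilon,\nu)$ lies in a sector. The uncovered area is thus at most $C\tau\epsilon_0$.

*Most of each sector is unstable.* Apply Lemma 5 with $n=2q$, $m=2j$ and $\delta_0=\delta_q$. Then $|F|\le C_1^n$ and $|F(0,\delta_q)|\ge\gamma_\infty^{n/2}$, where $\gamma_\infty>1$ is defined in Lemma 2. If the loop is not unstable at $(\epsilon,\delta)$, Lemmas 1, 4 and 5 give $|F(\epsilon,\delta)|\le C_0n+1$. Since $n$ is large, it follows that
$$\log\frac{|F(0,\delta_q)|}{|F(\epsilon,\delta)|}\ge\frac n4\log\gamma_\infty.$$

Use the coordinates $(n\epsilon/c_0,(\delta-\delta_q)/c_0)$. Because $q_0\epsilon_0\to0$, the sector becomes a rectangle in $[-r,r]^2$ with $r=2\eta/c_0$. Apply Lemma 7 to $F/C_1^n$. By Markov's inequality, the exceptional points occupy a proportion at most $C/\log(1/\eta)$ of this rectangle. Since $|\partial\nu/\partial\delta|\le C\epsilon_0$, their area in the $(\epsilon,\nu)$ plane is at most $C\epsilon_0^2\eta/\log(1/\eta)$.

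There are at most $Cq_0^2$ sectors. The total exceptional area is therefore at most
$$C\epsilon_0\Big(\tau+\frac1{\tau^3\log(1/\eta)}\Big).$$
Divide by $\epsilon_0$, and let $\epsilon_0\to0$, then $\eta\to0$, then $\tau\to0$. ∎

## V. Application to the Extrusion Process

For the stored predictor, numerical evaluation of (7) gives the following values. They are not used in the proofs.

| Denominator of $\nu$ | 1 or 2 | 4 | 3 or 6 | $\infty$ |
|---|---|---|---|---|
| Limiting margin for $\epsilon K$ | 1.48 | 2.09 | 2.54 | 4.03 |

The extruder simulated in [1] has $L=0.2$ m, $x^*=0.16$ m and $\theta_2\approx2.11\ \mathrm m^{-1}$. By (3), $K\approx0.063+0.0535\,S$. Its limiting slope, in $\mathrm m^{-1}$, is about $28/\epsilon$ near the strongest resonances and about $75/\epsilon$ at typical frequencies.

**Remark 1.** In the unstable examples, $\epsilon\to0$ while $\omega$ stays bounded. They therefore satisfy the feasibility condition
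$$\frac{\epsilon\omega}{(1-\epsilon)^2}<\frac{\theta_1\theta_2}{(1+\theta_2L)^2}$$
of [1, Theorem 3]. The same plant and Bang-Bang law give GAS when the predictor knows the fluctuation.

Physically, a fast ripple in the feed samples the fluctuation once per transit. When $2\nu$ is an integer, it can meet the largest delay error on every passage. At an irrational $\nu$ it meets all phases, including those where the delay error vanishes and the ripple is damped.

For comparison, apply the scalar condition [3, (2.5)] to the nominal linear plant with the recomputed predictor and a delay error of size $\epsilon$. At high gain it requires $2\mu(1-e^{-\epsilon K})<1$, which becomes $\epsilon K<\log2\approx0.69$ as $\mu\to1$. That condition covers all measurable delay errors, so it cannot distinguish frequencies.

Finally, if the recomputed predictor is used and $a\ge\log2$, then $M_q\le1$ and every $\kappa_q$ is infinite. The choice of realization can thus decide whether any instability occurs at gains of order $1/\epsilon$.

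## VI. Conclusions

We have determined the small-amplitude margin for local stability of the compensator of [1] that ignores the speed fluctuation, both near each frequency and at typical frequencies. The results concern the delay model (1) and give no explicit range of $\epsilon$. They do not decide the boundary values $\kappa=\kappa_q$, and they do not assert instability at each individual frequency. They bound the margin for GAS from above. Whether the local and global margins coincide remains open.

## Appendix

The letter $C$ denotes constants that may change from line to line. We write $\partial=d/dt$ and
$$Rf(t)=\int_0^\infty Ke^{-Ks}f(t-s)\,ds.$$

**Lemma 1 (Linearized Stability and Instability).** *If (4) has no Floquet exponent with $\operatorname{Re}\lambda\ge0$, the loop is LES. If it has one with $\operatorname{Re}\lambda>0$, the loop is unstable.*

**Proof:** All parameters are fixed here. As a function of the deviations of $\Pi$ and $\hat P$ from $x^*$, the normalized integrand of (2) is
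$$\Psi(p',p)=-ap'-kp+O(p'^2+p^2).$$
The derivative of the right side of (2) with respect to $x(t)$ is $\mu+O(|\tilde x|+\|p_t\|)$. Hence $\tilde x(t)$ is a Lipschitz functional of small $p_t$, equal to its expression in (4) up to $O(\|p_t\|^2)$.

Let $s(t)=t-1+\tilde x(t)/(L-x^*)$. Differentiating (2) gives
$$\dot p(t)=\Psi(p(t),p(t))+\Gamma\big[\dot{\tilde x}(t)-\dot s(t)\,\Psi(p',p(s(t)))\big].$$
For the stored predictor, $\Gamma=1$ and $p'=p(s(t))$. For the recomputed one, $\Gamma=\exp\int_{s(t)}^t\partial_1\Psi=\mu+O(\|p_t\|)$ and $p'=\tilde x(t)$.

With (1), this is a retarded equation, well posed for small Lipschitz histories [11]. Its delays differ from those of (4) by $O(\|p_t\|)$. While $\|p_t\|$ is small, it therefore has the form
$$\dot p=\mathcal L(t)p_t+r(t),\qquad|r(t)|\le C\|p_t\|\,\|p_t\|_{\rm Lip},\qquad|\dot p(t)|\le C\|p_t\|,\tag{10}$$
where $\dot p=\mathcal L(t)p_t$ is (4). The last inequality controls the Lipschitz norm by the preceding supremum norms and the initial data.

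By Floquet theory [10, Ch. 8], only finitely many multipliers lie outside any disc centered at zero. Moreover, the evolution operator of (4) satisfies $\|\mathcal U(t,s)\|\le C_be^{b(t-s)}$ whenever $b$ exceeds the real parts of all exponents. Variation of constants gives
$$\|p_t-\mathcal U(t,t_0)p_{t_0}\|\le C_b\int_{t_0}^te^{b(t-s)}|r(s)|\,ds.\tag{11}$$
In the first case we may take $b<0$. Then (10), (11) and Gronwall's inequality give LES.

In the second case we use the classical argument of [13]. Let $\lambda_0>0$ be the largest real part of an exponent, and let $\bar p$ be a corresponding solution with $\|\bar p_0\|=1$. Take a large multiple $t_1$ of $T$. Multiply $\bar p$ by a unimodular constant so that $\|\operatorname{Re}\bar p_{t_1}\|=e^{\lambda_0t_1}$.

Start the nonlinear loop from $r_0e^{-\lambda_0t_1}\operatorname{Re}\bar p_0$, and set $M=2\sup_te^{-\lambda_0t}\|\bar p_t\|$. As long as $\|p_t\|\le Mr_0e^{\lambda_0(t-t_1)}$, the error in (11) with $b=3\lambda_0/2$ is at most $Cr_0^2e^{2\lambda_0(t-t_1)}$. For a small $r_0$ independent of $t_1$, the assumed bound thus persists up to $t_1$, and $\|p_{t_1}\|\ge r_0/2$. Now let $t_1\to\infty$. ∎

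**Lemma 2 (Properties of the Thresholds).** *For $\kappa>0$, let $\gamma_q=\max_\xi|\hat\rho(\xi)|M_q(\xi)$.*

*(a) $\gamma_q<1$ if $\kappa<\kappa_q$, and $\gamma_q>1$ if $\kappa>\kappa_q$.*

*(b) $\gamma_q\to\gamma_\infty$ as $q\to\infty$. If $\nu_0$ has denominator $q\le\infty$, then $\limsup_n\sup_{\varphi,\xi}|\hat H_n|^{1/n}\le\gamma_q$.*

*(c) $\kappa_1\le\kappa_q\le\kappa_\infty$ and $\kappa_q\to\kappa_\infty$. If $\kappa_\infty<\infty$, then $\kappa_q<\kappa_\infty$ for finite $q$. If $\mu=1$, then $\kappa_\infty<\infty$.*

**Proof:** The identity in (6) follows by averaging $\log|1-re^{i\xi\cos\varphi}|=-\sum_j r^j\cos(j\xi\cos\varphi)/j$ and letting $r\uparrow1$. Since $J_0(s)=O(|s|^{-1/2})$ and $M_q\le\min(2,|\xi|)$, every $M_q$ is continuous. The maximum defining $\gamma_q$ is therefore attained, and (a) is a rearrangement of (7).

For $\xi\ne0$, the logarithm of the expression maximized in (5), including the factor $\mu$, has mean $\log M_\infty(\xi)$. It tends to $-\infty$ as $\cos\varphi\to0$. Hence $M_\infty<M_q\le M_1$ for finite $q$.

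For $\tau>0$, the function $f_\tau=\log(\tau+|\hat H_1|)$ is continuous on the compact set $[0,2\pi]\times[-\infty,\infty]$. Its averages along an irrational rotation converge uniformly to $\langle f_\tau\rangle$. So do its averages over $q$ equally spaced phases as $q\to\infty$. By monotone convergence and compactness, $\max_\xi\langle f_\tau\rangle\downarrow\log\gamma_\infty$ as $\tau\downarrow0$. This proves $\gamma_q\to\gamma_\infty$ and the irrational case of (b). For rational $\nu_0$, group the factors in (8) into blocks of length $q$.

The order and convergence in (c) follow from (a), (b) and the order of the $M_q$. The strict inequality holds because a finite infimum in (7) is attained. Finally, $2\sin(\pi s/2)>2s$ for $0<s<1$, and $\langle\log|2\cos\varphi|\rangle=0$. Hence $M_\infty(\pi)>\mu$, which proves the last claim. ∎

**Lemma 3 (Stability Below the Threshold).** *Let $\nu_0$ have denominator $q\le\infty$, and let $\kappa<\kappa_q$. For $(\epsilon,\nu)$ near $(0,\nu_0)$ and $a<K\le\kappa/\epsilon$, system (4) has no Floquet exponent with $\operatorname{Re}\lambda\ge0$.*

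**Proof:** Suppose not. Then there is a sequence with $(\epsilon,\nu,\epsilon K)\to(0,\nu_0,\kappa_0)$ and $\kappa_0\le\kappa$, along which (4) has nonzero solutions bounded on $(-\infty,0]$.

If $\kappa_0>0$, form $H_n$ with parameter $\kappa_0$, and use Lemma 2 to fix $n$ with $\sup|\hat H_n|<1/25$. If $\kappa_0=0$, take $n=1$. In this proof, norms are those of $L^2((-\infty,0],e^{2\sigma t}dt)$, where $0<\sigma\le a/2$ and $e^{n\sigma}\le2$. Thus $\|R\|\le2$ and $\|E_0-E_1\|\le4+O(\epsilon)$.

From (4) and $(\partial+b)N_b=1-e^{-b}E_0$, we obtain
$$(\partial+K)\mathcal Mp=\mu\big[k(E_0-gE_1)p-a(g-1)\tilde x\big],\tag{12}$$
where $\mathcal M=1+aN_0$ for the stored predictor and $\mathcal M=1$ for the recomputed one.

The transfer function $1+a(1-e^{-s})/s$ has no zero in $\operatorname{Re}s\ge0$, since $|s+a|>a$ there for $s\neq0$. It tends to one at infinity in $\operatorname{Re}s\ge-1$. Hence $\mathcal M^{-1}$ is bounded if $\sigma$ is small.

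A change of variables shows that $N_0(E_0-E_1)$ is dominated by convolution with a kernel on $[0,3]$ of mass $O(\epsilon)$. Also, $N_0$ commutes with $R$, and $\|\tilde x\|\le CK\|p\|$. Applying $\mathcal M^{-1}R/K$ to (12) therefore gives
$$\Big\|p-\frac kK\,\mu R(E_0-E_1)p\Big\|\le C\epsilon\|p\|.$$
Put $B=\mu(E_0-E_1)R$. Iterating $n+1$ times and using $k<K$, we get
$$1\le8\|B^n\|+O(\epsilon).\tag{13}$$

We have $\|(E_0-E_1)f\|\le C\epsilon\|f'\|$ and $\partial R=K(1-R)$, so $\|B\|\le C\epsilon K$. This contradicts (13) if $\kappa_0=0$.

Let $\kappa_0>0$, and let $\rho_\epsilon$ be $\rho$ with parameter $\epsilon K$. With $t_j=t-j-\epsilon(y_0+\dots+y_{j-1})$, we have
$$B^nf(t)=\int_{\mathbb R^n}\prod_{j=0}^{n-1}\mu\big[\rho_\epsilon(y_j)-\rho_\epsilon(y_j+w(t_j))\big]\,f(t_n)\,dy.$$
Divide $(-\infty,0]$ into intervals $I$ of length $\sqrt\epsilon$, with midpoints $t_I$. For $t\in I$, replace the product by $\prod_jh(2\pi\nu t_I-2\pi\nu_0j,y_j)$. The difference tends to zero in $L^1(dy)$, uniformly in $t$. It is also bounded by $C\prod_je^{-\kappa_0y_j/2}\mathbf 1_{y_j>-2}$. By the Cauchy–Schwarz inequality, the operator changes by $o(1)$ in norm.

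On $I$, the new operator is
$$f\mapsto\int H_n(2\pi\nu t_I,y)f(t-n-\epsilon y)\,dy.$$
At a further total cost $o(1)$, we may restrict $f$ to the interval $I'$ concentric with $I-n$ and twice as long. Plancherel's theorem bounds the $L^2(I)$ norm of the result by $\sup|\hat H_n|\,\|f\|_{L^2(I')}$. Almost every point lies in at most two intervals $I'$. Hence
$$\limsup\|B^n\|\le\sqrt2\,e^{n\sigma}\sup|\hat H_n|<3/25,$$
which contradicts (13). ∎

For the next two lemmas, $K=\kappa/\epsilon$ with $\kappa$ fixed. Define
$$Qf(t)=ag(t)\int_0^\infty e^{-a\int_{t-u}^tg}f(t-u)\,du,$$
$$\mathcal B=R\,(\alpha_0E_0-\alpha_1gE_1+\alpha_2QgE_1).\tag{14}$$
The triple $(\alpha_0,\alpha_1,\alpha_2)$ is $(1,k/K,k/K)$ for the stored predictor and $\mu(k/K)(1,1,\epsilon w)$ for the recomputed one. Note that $k/K=1-a\epsilon/\kappa$. Let $b_l(t,s)$ be the integral kernel of $\mathcal B^l$, which is continuous for $l\ge2$. For integers $m\ge1$, put
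$$Z_m=\sum_{l\ge2}\frac{\epsilon}{lT}\int_0^Tb_l(t,t-mT)\,dt.\tag{15}$$
The sum is finite because $b_1(t,s)=0$ for $t-s<1/2$.

**Lemma 4 (Trace Criterion for Instability).** *Let $\nu$ range over a compact subset of $(0,\infty)$. There is $C_0$ such that, for small $\epsilon$, if (4) has no Floquet exponent with $\operatorname{Re}\lambda>0$, then $|Z_m|\le C_0$ for every $m\ge1$.*

**Proof:** Suppose that a nonzero $p\in L^2_{\rm loc}$ satisfies $p=\mathcal Bp$ and $p(t-T)=zp(t)$ with $0<|z|<1$. Then $\tilde x=-k(ag)^{-1}QgE_1p$ solves the first equation of (4). By (14), the difference of the two sides of the second equation is annihilated by $\partial$ in the stored case and by $\partial+a$ in the recomputed case. It tends to zero at $-\infty$, so it vanishes. This would give an exponent with positive real part. Hence no such $p$ exists.

From (14),
$$|b_1(t,s)|\le C\big(Ke^{-K|t-s-1|}+e^{-a(t-s)/2}\big).$$
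For $|z|<1$, let $\mathcal B_z$ act on $L^2(0,T)$ with kernel $\sum_{m\ge0}z^mb_1(t,s-mT)$. This kernel has supremum at most $CK$ and $L^1$ norm at most $C$. The Hilbert–Schmidt norm therefore satisfies $\|\mathcal B_z\|_{\rm HS}^2\le C/\epsilon$. The operator $\mathcal B_0$ is nilpotent, and by the first paragraph no other $\mathcal B_z$ has the eigenvalue one.

We use the following properties of the regularized determinant of a Hilbert–Schmidt operator $A$ [12, Ch. 9]:

- $\det_2(1-A)$ is holomorphic in $A$ and vanishes exactly when $A$ has the eigenvalue one.
- $|\det_2(1-A)|\le\exp(\|A\|_{\rm HS}^2/2)$.
- $\det_2(1-A)=\exp(-\sum_{l\ge2}\operatorname{tr}A^l/l)$ if the spectral radius of $A$ is less than one.

It follows that $\log\det_2(1-\mathcal B_z)$ is holomorphic in the unit disc, vanishes at zero, and has real part at most $C/\epsilon$. By Carathéodory's inequality, its Taylor coefficients have modulus at most $2C/\epsilon$. The coefficient of $z^m$ in $\operatorname{tr}\mathcal B_z^l$ is $\int_0^Tb_l(t,t-mT)\,dt$. Hence the $m$th Taylor coefficient is $-TZ_m/\epsilon$, and the bound follows. ∎

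**Lemma 5 (Holomorphic Approximation of the Trace).** *Fix a compact $\mathcal I\subset(0,\infty)$ and $\Lambda>0$. There are $c_0,C_1>0$ with the following property. Let $n\ge2$, $\nu_0=m/n\in\mathcal I$ and $\delta_0\in[-\Lambda,\Lambda]$, and put $\nu=\nu_0/(1+\epsilon\delta)$. Then there is a holomorphic function $F(\epsilon,\delta)$ on the bidisc $|\epsilon|<c_0/n$, $|\delta-\delta_0|<c_0$ such that*
$$|F|\le C_1^n,\qquad F(0,\delta_0)=\mathcal H_n(n\delta_0),$$
*and $|F-nZ_m|\le1$ at all real points with $\epsilon>0$.*

**Proof:** *Expansion into words.* By (14), $\mathcal B^l$ is a sum of $3^l$ words. Read a word from left to right, starting at time $t$. The time argument decreases by $\epsilon y_j$ at a factor $R$, by $u_j$ at $Q$, by $1$ at $E_0$, and by $1-\epsilon w$ at $E_1$. A word with $r$ factors $Q$ therefore maps $f$ to
$$\int_{\mathbb R_+^l\times\mathbb R_+^r}\kappa^le^{-\kappa\Sigma y}\,G\;f(t-l-\epsilon\Sigma y-\Sigma u+\epsilon W)\,dy\,du.$$
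Here $\Sigma$ denotes the sum of the coordinates, $W$ is the sum of the values of $w$ used by the factors $E_1$, and $G$ is the product of the remaining coefficients. The kernel at $(t,t-mT)$ comes from the constraint
$$l+\epsilon\Sigma y+\Sigma u-\epsilon W=n(1+\epsilon\delta).\tag{16}$$

Since $|W|\le2l$, words with $l>n$ do not contribute when $n\epsilon$ is small. At most $n3^n$ words remain, each with weight $n/l\le n$ in $nZ_m$. Call a contribution to $\epsilon b_l$ *negligible* if it is at most $\beta^n$, where $\beta$ can be made arbitrarily small by the choice of constants. All negligible terms together can be made smaller than one.

*Complex bounds.* Keep the phase $\varphi=2\pi\nu t$ real and fixed. In each case below we solve (16) for one radial variable $Y$, and $\zeta$ ranges over a standard simplex.

Take a large $A_1$ and then $A\ge2(\Lambda+A_1+4)$. Allow complex values with
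$$|\epsilon|\le c_1/n,\qquad|\delta-\delta_0|\le1,\qquad|Y|\le An.$$
Assume $\Sigma y\le A_1n$ when $y$ is an independent variable. Every intermediate time differs from $t$ by a real number of size $O(n)$ plus a complex number of size $O(n|\epsilon|)$. Also $\nu=\nu_0+O(|\epsilon|)$. For small $c_1$, induction along the word shows that all intermediate phases have imaginary part at most one in modulus, and that $|w|\le2$. Thus $W$ and $G$ are holomorphic, with
$$|W|\le2n,\qquad|G|\le C^n,$$
where $C$ does not depend on $A$ or $A_1$.

Cauchy's estimate gives $|\partial_YW|\le1/2$ for $|Y|\le An/2$. For real $\epsilon$ and $\delta$, the same induction works on the whole strip $|\operatorname{Im}Y|\le An$, with no restriction on $y$. In that case $|\partial_YW|\le1/2$ for all real $Y$.

*Case 1: $l<n$ and $r=0$.* Put $y=Y\zeta$. For real parameters, (16) forces $Y\ge1/(2\epsilon)\ge n/(2c_1)$. The contribution is at most
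$$C^n\sup_{Y\ge n/(2c_1)}\frac{(\kappa Y)^{l-1}}{(l-1)!}\,e^{-\kappa Y}\le(2C)^ne^{-\kappa n/(4c_1)},$$
which is negligible.

*Case 2: $l<n$ and $r\ge1$.* Put $u=V\zeta$ with $V=n-l+\epsilon Y$. Then (16) reads $Y=n\delta-\Sigma y+W$. The contribution is
$$\epsilon\iint\kappa^le^{-\kappa\Sigma y}\,G\,\frac{V^{r-1}\mathbf 1_{V>0}}{1-\partial_YW}\,d\zeta\,dy.$$
For real parameters, $V\le2n$, and the simplex has volume $1/(r-1)!$. The part with $\Sigma y>A_1n$ is thus at most $C^ne^{-\kappa A_1n/2}$, which is negligible.

On the remaining part, the contraction principle gives a holomorphic solution with $|Y|\le An/2$. For real parameters it satisfies $V>0$, so the indicator can be dropped. This part is holomorphic, is bounded by $C^n$, and vanishes at $\epsilon=0$.

*Case 3: $l=n$.* Put $(y,u/\epsilon)=Y\zeta$ and $d=n+r-1$. Then (16) reads $Y=n\delta+W$, which again has a holomorphic solution with $|Y|\le An/2$. The contribution is
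$$\epsilon^r\int\kappa^ne^{-\kappa\Sigma y}\,G\,\frac{Y^d\mathbf 1_{Y>0}}{1-\partial_YW}\,d\zeta.\tag{17}$$
At $(\epsilon,\delta)=(0,\delta_0)$, the solution is
$$Y_0=n\delta_0+\sum_{j\in\mathcal E}\cos(\varphi-2\pi\nu_0j),$$
where $\mathcal E\subset\{0,\dots,n-1\}$ lists the positions of the letters containing $E_1$.

Replace $\mathbf 1_{Y>0}$ in (17) by $\mathbf 1_{Y_0>0}$. The result is holomorphic. It is bounded by $C^n$, because $(An)^d/d!\le e^{An}$.

Now shrink the bidisc by the factor $\tau/A$, with $\tau<1$. Schwarz's lemma gives $|Y-Y_0|\le\tau n$. At real points, the replacement therefore changes the integrand only where $|Y|\le\tau n$. Since $d\ge n-1\ge n/2$, the error is at most
$$C^n\frac{(\tau n)^d}{d!}\le(Ce\sqrt\tau)^n,$$
which is negligible.

*Conclusion.* Let $F$ be the sum of the holomorphic terms, weighted by $n/l$ and averaged over $\varphi$. At $(0,\delta_0)$, only the words with $l=n$ and $r=0$ survive. They sum to
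$$\Big\langle\sum_{\mathcal E}\mu^n(-1)^{|\mathcal E|}\rho^{*n}(Y_0)\Big\rangle=\mathcal H_n(n\delta_0).\qquad∎$$

**Lemma 6 (Lower Bounds on the Limiting Trace).**

*(a) If $\nu_0$ has denominator $q<\infty$ and $\kappa>\kappa_q$, then $\sup_y|\mathcal H_n(y)|/n$ is unbounded as $n$ runs through the multiples of $q$.*

*(b) If $\kappa>\kappa_\infty$, there is $\delta_*$ with the following property. For each $\eta>0$ and all large $q$, there is $\delta_q$ with $|\delta_q-\delta_*|\le\eta$ and $|\mathcal H_{2q}(2q\delta_q)|\ge\gamma_\infty^q$ for every $\nu_0$ with denominator $q$.*

**Proof:** For $q\ge2$, the cosines in (8) sum to zero over each block of length $q$. Hence
$$\hat H_q(\varphi,\xi)=(-i\mu\hat\rho(\xi))^q\prod_{j=0}^{q-1}2\sin\Big(\frac\xi2\cos\Big(\varphi+\frac{2\pi j}q\Big)\Big).\tag{18}$$

(a) Choose $\xi>0$ with $|\hat\rho(\xi)|M_q(\xi)>1$. If $q=1$, we may take $\xi<\pi$, because $M_1$ is constant on $[\pi,\infty)$. Put $f=\hat H_q(\cdot,\xi)$, so that $\max|f|>1$.

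For $q\ge2$, the range of $f$ is a segment through the origin, by (18). For $q=1$ it is a proper circular arc with midpoint at the origin. In both cases, its part in $|z|>1$ consists of one or two disjoint slits, which do not disconnect that region.

The function $\mathcal H_n$ vanishes for $y<-n$. For a large fixed $C$, it also satisfies
$$\int_{y>Cn}|\mathcal H_n|\,dy\le4^ne^{-\kappa(C-1)n/2}\le1.$$
If (a) failed, we would therefore have $|\langle f^j\rangle|=|\hat{\mathcal H}_{jq}(\xi)|=O(j^2)$. The series $\sum_j\langle f^j\rangle z^{-j-1}$ would then be holomorphic in $|z|>1$.

By connectedness, this series would equal the Cauchy transform $\langle(z-f)^{-1}\rangle$ off the slits, hence almost everywhere in $|z|>1$. The distributional $\bar\partial$ derivative of that transform is $\pi$ times the probability distribution of $f$. So the distribution would have no mass in $|z|>1$. This is impossible, since $f$ is continuous and $\max|f|>1$.

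(b) Let $n=2q$. By (18) and Jensen's inequality,
$$\hat{\mathcal H}_n=(-1)^q\hat\rho^{\,n}V_q,\qquad M_\infty^n\le V_q\le M_q^n,\tag{19}$$
where $V_q$ depends on $\nu_0$ only through $q$. Fourier inversion and Lemma 2 give
$$\sup|\mathcal H_n|\le C\gamma_q^{n-2}=(\gamma_\infty+o(1))^n.\tag{20}$$

Let $\xi_*$ attain $\gamma_\infty$. Define real numbers $b_*,\delta_*$ by $b_*+i\delta_*=i/(\kappa+i\xi_*)$, and define a test function $\psi$ by
$$\hat\psi(\xi_*+z)=\Big[\frac{\hat\rho(\xi_*+z)}{\hat\rho(\xi_*)}\,e^{b_*z-4z^2/\kappa^2}\Big]^n.$$
By (19), $\hat{\mathcal H}_n\overline{\hat\psi}$ has constant argument on the real line. Parseval's identity and continuity near $\xi_*$ give
$$\Big|\int\mathcal H_n\bar\psi\,dy\Big|\ge(\gamma_\infty-o(1))^n.\tag{21}$$

For $|\operatorname{Im}z|\le\kappa/2$, Taylor's formula shows that $n^{-1}\log\hat\psi(\xi_*+z)$ differs from $-i\delta_*z-4z^2/\kappa^2$ by at most $2|z|^2/\kappa^2$. Shifting the contour in the inversion formula yields
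$$|\psi(y)|\le C\exp\big(-\tau|y-n\delta_*|+6n\tau^2/\kappa^2\big),\qquad0\le\tau\le\kappa/2.$$
Taking $\tau=n^{-1/2}$ gives $\int|\psi|\le C\sqrt n$. Taking a small fixed $\tau$ shows that the integral of $|\psi|$ over $|y-n\delta_*|>\eta n$ is exponentially small in $n$. By (20), that region is negligible in (21). Hence
$$\max_{|\delta-\delta_*|\le\eta}|\mathcal H_n(n\delta)|\ge(\gamma_\infty-o(1))^n.$$
Since $\gamma_\infty>1$, this exceeds $\gamma_\infty^q$ for large $q$. ∎

**Lemma 7 (Propagation of a Lower Bound).** *Let $F$ be holomorphic on the unit bidisc, with $|F|\le1$ and $|F(0)|\ge e^{-A}$. Let $\Omega\subset[-r,r]^2$, $r\le1/4$, be a nondegenerate closed rectangle containing the origin. Then the mean of $\log^+|F(0)/F|$ over $\Omega$ is at most $CA/\log(1/r)$, with an absolute constant $C$.*

**Proof:** Decompose $\Omega$ into radial segments $\{s\zeta:0\le s\le r\}$ with $\zeta\in[-1,1]^2$. On each segment, normalized area has density $2s/r^2\le2/r$. It therefore suffices to prove the bound for $f(s)=F(s\zeta)$, with the uniform mean on $[0,r]$.

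By Jensen's formula, $f$ has at most $2A/\log(1/r)$ zeros in $|s|<\sqrt r$. Divide $f$ by their Blaschke factors. The quotient $f_1$ satisfies $|f_1|\le1$ and $|f_1(0)|\ge e^{-A}$. Harnack's inequality on $|s|<\sqrt r$ gives
$$\log|f_1(0)/f_1(s)|\le4A\sqrt r\qquad(0\le s\le r).$$
A Blaschke factor with zero $s_0$ adds at most $\log(2+2r/|s-s_0|)$. The mean of this quantity on $[0,r]$ is bounded by an absolute constant. Summing the contributions proves the lemma. ∎
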